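# On the Finest Locally Convex Closure in Subdifferential Formulae for a Supremum Function

Claude

*Autonomous unpublished manuscript*

We estimate the Ioffe geometric subdifferential of the supremum of a family of lower semicontinuous functions on a Banach space, assuming a metric qualification condition on the finite subfamilies. We show that the weak\* closure in the known formulae can be replaced by the closure in the bounded weak\* topology, and that this is the finest locally convex topology that works for all such families. In weakly compactly generated spaces the new closure is obtained by iterating weak\* sequential limits. In no infinite-dimensional space does one countable ordinal bound the number of iterations, even for locally Lipschitz data.

*Keywords:* Supremum function, Ioffe geometric subdifferential, bounded weak\* topology, weak\* derived sets, metric qualification condition.

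*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B10.

## 1. Introduction

Given a Banach space $X$, a nonempty set $T$ and lower semicontinuous (lsc) functions $f_t\colon X\to\mathbb R\cup\{+\infty\}$, $t\in T$, consider the *supremum function*

$$f(x):=\sup_{t\in T}f_t(x).$$

A basic problem of nonsmooth analysis is to recover the subgradients of $f$ from those of the data. For convex data there are exact formulae; see [8] and, for recent developments, [3]. For uniformly Lipschitz data, upper estimates were given by Clarke [4] and by Mordukhovich and Nghia [14].

Pérez-Aros [16] treated lsc data in Asplund spaces. Pérez-Aros, Salas and Vilches [17, Theorem 4.4] then proved, in $\beta$-smooth weakly compactly generated (WCG) spaces, the estimate

$$\tilde\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}\tilde{\mathcal S}(\bar x,\varepsilon)\tag{1}$$

and its singular counterpart. Here $\tilde\partial_G$ is the sequential core of the Ioffe geometric subdifferential $\partial_G$. The set $\tilde{\mathcal S}(\bar x,\varepsilon)$ consists of finite combinations of subgradients of the data, taken at a common point near $\bar x$. The hypotheses are sequential normal epi-compactness (SNEC) and a limiting qualification condition.

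This paper is about the closure in (1). In general $\tilde{\mathcal S}(\bar x,\varepsilon)$ is neither bounded nor convex, and its weak\* closure can lose all information. Example 4.4 exhibits smooth functions on $\ell^2$ with $f=0$ for which the right-hand side of (1) is the whole space.

We replace the weak\* topology by the bounded weak\* topology $bw^*$, that is, by uniform convergence on norm compact sets. The new estimate (Theorem 4.1) holds for $\partial_Gf$ in any Banach space, provided the finite subfamilies satisfy a metric qualification condition. It is exact in the example just mentioned. It also implies (1), with the smaller closure and without the WCG assumption (Corollary 4.3). The removal of that assumption was raised as a problem in [17, Section 5].

We then prove that the estimate is sharp in two ways. First, a locally convex topology on $X^*$ can be used for all qualified families if and only if it is coarser than $bw^*$ (Theorem 5.3). Second, the $bw^*$-closure is a transfinite iteration of bounded weak\* limits, and in every infinite-dimensional space the number of iterations needed can exceed any prescribed countable ordinal (Theorem 5.4). Both obstructions occur with locally Lipschitz data. By contrast, one sequential limit suffices for qualified weakly lsc data on a reflexive space (Theorem 4.5).

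Two earlier negative results are related to ours. Vanderwerff and Zhu [18] showed that the norm version of the fuzzy sum rule fails for lsc functions in every infinite-dimensional space. Ostrovskii [15], continuing work of Mazurkiewicz and Banach, constructed convex sets with long chains of weak\* derived sets in the dual of every nonreflexive space. Applied to linear data, his theorem already shows that the number of iterations is unbounded in those spaces. In reflexive spaces convex data cannot have this effect, and a different construction is needed.

Section 2 fixes the notation and recalls known results. Section 3 develops the variational tools. The estimates are proved in Section 4 and their optimality in Section 5. Section 6 contains some final comments.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and $B[x,r]:=x+r\mathbb B$. Products carry the sum norm. Functions never take the value $-\infty$. We write $d_C$ and $\delta_C$ for the distance function and the indicator function of a set $C$. The notation $x_n\xrightarrow{g}x$ means that $x_n\to x$ and $g(x_n)\to g(x)$. A *disk* is a nonempty convex symmetric set. For bounded $K\subseteq X$, put

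$$|x^*|_K:=\sup_{h\in K}|\langle x^*,h\rangle|.$$

The topology $bw^*$ on $X^*$ is generated by the seminorms $|\cdot|_K$ with $K$ norm compact; compact disks suffice. For $A\subseteq X^*$, the *derived sets* are defined as follows: $A^{(0)}:=A$, the set $A^{(\alpha+1)}$ consists of the weak\* limits of bounded nets in $A^{(\alpha)}$, and unions are taken at limit ordinals. By the Banach–Dieudonné theorem, $A$ is $bw^*$-closed if and only if $A^{(1)}=A$. Hence

$$\mathrm{cl}^{bw^*}A=\bigcup_\alpha A^{(\alpha)}.\tag{2}$$

If $X$ is WCG, each point in the weak\* closure of a bounded subset of $X^*$ is the weak\* limit of a sequence from that subset (see [7]). In that case sequences can replace nets, and only countable ordinals are needed in (2).

Let $g$ be Lipschitz near $x$, and set $g^-(y;h):=\liminf_{s\to0^+}s^{-1}(g(y+sh)-g(y))$. The *approximate subdifferential* $\partial_Ag(x)$ consists of all $x^*$ with the following property: for each $\varepsilon>0$ and each finite-dimensional subspace $L$, there are $y\in B[x,\varepsilon]$ and $y^*\in X^*$ such that

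$$|\langle y^*-x^*,h\rangle|\le\varepsilon\|h\|\quad\text{and}\quad\langle y^*,h\rangle\le g^-(y;h)\qquad\text{for all }h\in L.$$

The *$G$-normal cone* to a closed set $C$ at $x\in C$ is $N_G(C,x):=\bigcup_{k>0}k\,\partial_Ad_C(x)$. For an lsc function $g$ and $x\in\operatorname{dom}g$, set

$$\begin{aligned}\partial_Gg(x)&:=\{x^*:(x^*,-1)\in N_G(\operatorname{epi}g,(x,g(x)))\},\\ \partial_G^\infty g(x)&:=\{x^*:(x^*,0)\in N_G(\operatorname{epi}g,(x,g(x)))\}.\end{aligned}$$

The Fréchet subdifferential is denoted by $\hat\partial$. We use the following facts from [9, 10].

**Proposition 2.1.** *For lsc convex functions, $\partial_G$ is the subdifferential of convex analysis. For functions that are Lipschitz near $x$, the following hold.*

(i) *$\partial_Gg(x)=\partial_Ag(x)$ and $\partial_G^\infty g(x)=\{0\}$.*

(ii) *If $g_1+\dots+g_m$ has a local minimum at $x$, then $0\in\sum_i\partial_Ag_i(x)$.*

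(iii) *The approximate subdifferential of $(x,y)\mapsto g(x)$ is $\partial_Ag(x)\times\{0\}$.*

We next recall the smooth setting of [17]. Let $\beta$ be a bornology on $X$. A function is *$\beta$-smooth* on an open set if, at each point, its difference quotients converge to a derivative in $X^*$ uniformly on each member of $\beta$, and this derivative is continuous into $X^*$ endowed with uniform convergence on the members of $\beta$. The space is *$\beta$-smooth* if it admits a Lipschitz $\beta$-smooth bump function.

We write $x^*\in\partial_{\beta,k}g(x)$ if $x^*=\nabla\chi(x)$ for a function $\chi$ that is $\beta$-smooth and $k$-Lipschitz near $x$ and such that $g-\chi$ has a local minimum at $x$. Put

$$\begin{aligned}D_kg(x)&:=\{w^*\text{-}\lim x_n^*:\ x_n^*\in\partial_{\beta,k}g(x_n),\ x_n\xrightarrow{g}x\},\\ D_k^\infty g(x)&:=\{w^*\text{-}\lim\nu_nx_n^*:\ x_n^*\in\partial_{\beta,k/\nu_n}g(x_n),\ x_n\xrightarrow{g}x,\ \nu_n\to0^+\}.\end{aligned}$$

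Both sets are bounded by $k$. Their unions over $k>0$ are the *cores* $\tilde\partial_Gg(x)$ and $\tilde\partial_G^\infty g(x)$.

**Proposition 2.2.** *Let $X$ be $\beta$-smooth.*

(i) *For lsc $g$ and $x\in\operatorname{dom}g$, one has $\partial_Gg(x)=\bigcup_k\mathrm{cl}^{w^*}D_kg(x)$ and $\partial_G^\infty g(x)=\bigcup_k\mathrm{cl}^{w^*}D_k^\infty g(x)$.*

(ii) *Every bounded sequence in $X^*$ has a weak\* convergent subsequence.*

(iii) *There is a Lipschitz, positively homogeneous function $\Lambda\ge\|\cdot\|$ that is $\beta$-smooth off the origin.*

(iv) *Let $\Phi$ be proper, lsc and bounded below on a finite power of $X$, and let $\eta>0$. There is an $\eta$-Lipschitz function $\varphi$ with $|\varphi|\le\eta$, $\beta$-smooth in each variable, such that $\Phi+\varphi$ attains its minimum.*

Item (i) is due to Ivanov [11], extending [2]; see also [17, Proposition 2.1]. Item (ii) holds because $X$ is a Gâteaux differentiability space [6, Section 2.1]. Item (iii) is Leduc's construction [5, Section II.5]: take a multiple of $(\int_0^\infty b(sx)\,ds)^{-1}$, where $b\ge0$ is a Lipschitz $\beta$-smooth bump with $b(0)>0$. Item (iv) is the Deville–Godefroy–Zizler principle [5, Section I.2], applied to the Banach space of bounded Lipschitz functions that are $\beta$-smooth in each variable.

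From now on, $\{f_t\}_{t\in T}$ is a family of lsc functions with supremum $f$, and $\bar x\in\operatorname{dom}f$. The letter $F$ denotes a nonempty finite subset of $T$. We put $f_F:=\max_{t\in F}f_t$ and write $\Delta(F)$ for the unit simplex of $\mathbb R^F$. As in [17], $\lambda\circ\partial_Gg(x)$ means $\lambda\,\partial_Gg(x)$ if $\lambda>0$, and $\partial_G^\infty g(x)$ if $\lambda=0$. Define

$$\begin{aligned}M_F(x)&:=\bigcup\Big\{\sum_{t\in F}\lambda_t\circ\partial_Gf_t(x):\ \lambda\in\Delta(F),\ f_t(x)=f_F(x)\text{ whenever }\lambda_t>0\Big\},\\ \mathcal S_F(\bar x,\varepsilon)&:=\bigcup\{M_F(x):\ \|x-\bar x\|\le\varepsilon,\ |f_F(x)-f(\bar x)|\le\varepsilon\},\\ \mathcal S(\bar x,\varepsilon)&:=\bigcup_F\mathcal S_F(\bar x,\varepsilon).\end{aligned}$$

The set $\tilde{\mathcal S}(\bar x,\varepsilon)$ in (1) is defined in the same way from the cores.

## 3. Approximate minimizers and multiplier rules for finite maxima

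Following [16], we regard $f$ as the limit of the increasing net $(f_F)$. The robust infimum argument of [16, 17] restricts this net to a finite-dimensional subspace. We work instead on a thin neighborhood of a compact disk, and use that neighborhood as the unit ball in Ekeland's principle. For related arguments on the stability of slopes, see [13].

**Lemma 3.1.** *Let $\sigma$ be the norm or the weak topology of $X$, and let $K$ be a $\sigma$-compact disk. Let $(g_i)$ be an increasing net of $\sigma$-lsc functions with supremum $g$. Suppose that $y\in\operatorname{dom}g$ and $\rho,\varepsilon>0$ satisfy*

$$g(y)<\inf_{y+\rho K}g+\varepsilon\rho.$$

*Then there are an index $i_0$ and an equivalent norm $p$, with $p\le1$ on $K$, such that the following holds. For each $i\succeq i_0$, some $x_i\in y+\rho(K+\mathbb B)$ satisfies $g_i(x_i)\le g(y)$ and is a local minimizer of $g_i+\varepsilon p(\cdot-x_i)$.*

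*Proof.* Choose $c$ with $g(y)-\varepsilon\rho<c<\inf_{y+\rho K}g$, and put $C_n:=y+\rho(K+n^{-1}\mathbb B)$.

We claim that $g_{i_0}>c$ on $C_n$ for some pair $(i_0,n)$. Otherwise, choose $x_{i,n}\in C_n$ with $g_i(x_{i,n})\le c$ for every $(i,n)$. A subnet $\sigma$-converges to some $x\in y+\rho K$. By monotonicity and lower semicontinuity, $g_j(x)\le c$ for every $j$. Thus $g(x)\le c$, a contradiction.

For this $n$, the set $K+n^{-1}\mathbb B$ is the closed unit ball of an equivalent norm $p$. Let $i\succeq i_0$. Ekeland's principle on $(C_n,p)$ gives a minimizer $x_i$ of $g_i+\varepsilon p(\cdot-x_i)$ on $C_n$ such that

$$g_i(x_i)+\varepsilon p(x_i-y)\le g_i(y)\le g(y).$$

Since $g_i(x_i)>c$, we get $p(x_i-y)<\rho$. Hence $x_i$ is an interior point of $C_n$. □

The definition of a $G$-normal involves only finite-dimensional subspaces. Since the distance function is Lipschitz, it also gives information along compact sets.

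**Lemma 3.2.** *Let $C$ be a closed subset and $Q$ a compact subset of a Banach space, and let $z^*\in N_G(C,\bar z)$. For all $\eta,\delta>0$ there are $c\in C\cap B[\bar z,\delta]$ and $\rho\in(0,\delta)$ such that*

$$q\in Q,\quad c+\rho q\in C\quad\Longrightarrow\quad\langle z^*,q\rangle\le\eta.$$

*Proof.* After rescaling $z^*$ and $\eta$, we may assume that $z^*\in\partial_Ad_C(\bar z)$. In particular $\|z^*\|\le1$. Put $\gamma:=\eta/5$ and take a finite $\gamma$-net $\{q_j\}$ of $Q$. By the definition of $\partial_A$, there is $w\in B[\bar z,\delta/3]$ with $d_C^-(w;q_j)\ge\langle z^*,q_j\rangle-\gamma$ for all $j$.

Choose $\rho\in(0,\delta)$ so small that $\gamma\rho\le\delta/3$ and $d_C(w+\rho q_j)\ge d_C(w)+\rho(\langle z^*,q_j\rangle-2\gamma)$ for all $j$. Then

$$d_C(w+\rho q)\ge d_C(w)+\rho(\langle z^*,q\rangle-4\gamma)\qquad\text{for all }q\in Q.$$

Pick $c\in C$ with $\|w-c\|\le d_C(w)+\gamma\rho$. Then $\|c-\bar z\|\le\delta$. If $q\in Q$ and $c+\rho q\in C$, we have $d_C(w+\rho q)\le\|w-c\|\le d_C(w)+\gamma\rho$. Therefore $\langle z^*,q\rangle\le5\gamma=\eta$. □

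To separate the functions in a finite maximum, we use a metric qualification condition of the kind developed in [9, 10, 12]. Put

$$E_F:=\{(x,a)\in X\times\mathbb R^F:\ f_t(x)\le a_t\text{ for all }t\in F\}.$$

**Definition 3.3.** The set $F$ is *qualified at* $x_0\in\operatorname{dom}f_F$ if there is $\kappa>0$ such that

$$d_{E_F}(x,a)\le\kappa\sum_{t\in F}d_{\operatorname{epi}f_t}(x,a_t)\tag{3}$$

for all $(x,a)$ near $z_0:=(x_0,(f_t(x_0))_{t\in F})$. The family is *qualified near* $\bar x$ if there is $\varepsilon_0>0$ such that each $F$ is qualified at each $x_0\in B[\bar x,\varepsilon_0]$ with $|f_F(x_0)-f(\bar x)|\le\varepsilon_0$. □

No uniformity in $F$ or $x_0$ is required. Condition (3) holds if all the $f_t$, $t\in F$, except possibly one function $f_{t_0}$, are $\ell$-Lipschitz near $x_0$. Indeed, take points $(y_t,s_t)\in\operatorname{epi}f_t$ that almost realize the distances on the right of (3). Then $(y_{t_0},(s_t+\ell\|y_t-y_{t_0}\|)_t)\in E_F$, which gives the estimate.

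**Lemma 3.4.** *Let $F$ be qualified at $x_0$. Let $\phi\colon X\to\mathbb R$ and $\psi\colon\mathbb R\to\mathbb R$ be convex and Lipschitz, with $\psi$ strictly increasing, and set $\psi(+\infty):=+\infty$. If $x_0$ is a local minimizer of $\psi\circ f_F+\phi$, then*

$$-\mu u^*\in\partial\phi(x_0)$$

*for some $u^*\in M_F(x_0)$ and some $\mu\in\partial\psi(f_F(x_0))$. Moreover, $\mu>0$.*

*Proof.* The function $\Theta(x,a):=\phi(x)+\psi(\max_ta_t)$ is convex and Lipschitz, say with constant $\ell$. It has a local minimum on $E_F$ at $z_0$. By exact penalization [4, Proposition 2.4.3] and (3), $z_0$ is an unconstrained local minimizer of

$$\Theta(x,a)+\ell\kappa\sum_{t\in F}d_{\operatorname{epi}f_t}(x,a_t).$$

Proposition 2.1 gives $(x_t^*,-\mu_t)\in N_G(\operatorname{epi}f_t,(x_0,f_t(x_0)))$ such that $(-\sum_tx_t^*,(\mu_t)_t)\in\partial\Theta(z_0)$.

By convex calculus, $-\sum_tx_t^*\in\partial\phi(x_0)$ and $\mu_t=\mu\lambda_t$, where $\mu\in\partial\psi(f_F(x_0))$ and $\lambda\in\Delta(F)$ is supported on the active indices. Since $\psi$ is strictly increasing, $\mu>0$. Thus $x_t^*/\mu\in\lambda_t\circ\partial_Gf_t(x_0)$, and we take $u^*:=\sum_tx_t^*/\mu$. □

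We now check that the hypotheses of [17] imply (3). Recall that $g$ is *SNEC at* $x$ if $\|\nu_nx_n^*\|\to0$ whenever $\nu_n\to0^+$, $x_n\xrightarrow{g}x$, $x_n^*\in\bigcup_k\partial_{\beta,k}g(x_n)$ and $\nu_nx_n^*\xrightarrow{w^*}0$. Deriving metric inequalities from normal compactness is a classical scheme [10, 12]. We give the details because the hypotheses here involve only sequences and cores.

**Proposition 3.5.** *Let $X$ be $\beta$-smooth and $x_0\in\operatorname{dom}f_F$. Suppose that all but at most one of the $f_t$, $t\in F$, are SNEC at $x_0$, and that*

$$w_t^*\in\tilde\partial_G^\infty f_t(x_0)\ \ (t\in F),\quad\sum_{t\in F}w_t^*=0\quad\Longrightarrow\quad w_t^*=0\ \ (t\in F).\tag{4}$$

*Then $F$ is qualified at $x_0$.*

*Proof.* Suppose not. Then there are $z_n=(x_n,a_n)\to z_0$ and $(y_{n,t},s_{n,t})\in\operatorname{epi}f_t$ such that $d_n:=d_{E_F}(z_n)>0$ and

$$\sum_t\big(\|y_{n,t}-x_n\|+|s_{n,t}-a_{n,t}|\big)<d_n/n^2.$$

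Note that $d_n\to0$. With $\Lambda$ as in Proposition 2.2, put $P(v):=(\sum_t\Lambda(v_t)^2)^{1/2}$ for $v\in X^F$, and let $\ell$ be a Lipschitz constant of $P$. Put also

$$\theta_n(\xi):=\tfrac12\Big(\xi+\sqrt{\xi^2+(d_n/n)^2}\Big).$$

This is a diffeomorphism of $\mathbb R$ onto $(0,\infty)$ with $0<\theta_n'<1$ and $\xi^+\le\theta_n(\xi)\le\xi^++d_n/n$. Setting $\theta_n(+\infty):=+\infty$, define a nonnegative lsc function on $X\times X^F$ by

$$\Phi_n(x,y):=P((y_t-x)_t)+\frac1n\Big(\|x-x_n\|+\sum_t\theta_n(f_t(y_t)-s_{n,t})\Big).$$

We have $\Phi_n(x_n,y_n)\le(\ell+\operatorname{Card}F)\,d_n/n^2$. By Proposition 2.2(iv), $\Phi_n+\varphi_n$ has a minimizer $(\hat x_n,\hat y_n)$ for some $\varphi_n$ that is $1/n$-Lipschitz, bounded by $d_n/n^2$, and $\beta$-smooth in each variable. With $c:=\ell+\operatorname{Card}F+2$ and $v_n:=(\hat y_{n,t}-\hat x_n)_t$, it follows that

$$nP(v_n)+\|\hat x_n-x_n\|+\sum_t(f_t(\hat y_{n,t})-s_{n,t})^+\le c\,d_n/n.\tag{5}$$

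Together with lower semicontinuity, this gives $\hat y_{n,t}\xrightarrow{f_t}x_0$.

If $v_n=0$, the point $(\hat x_n,(\max\{f_t(\hat x_n),s_{n,t}\})_t)$ belongs to $E_F$. By (5) it lies within $c\,d_n/n+d_n/n^2$ of $z_n$, which is impossible for large $n$. So we may assume that $v_n\ne0$.

Since $\Lambda^2$ is $\beta$-smooth on $X$, the function $P$ has partial derivatives $v_{n,t}^*$ at $v_n$, of norm at most $\ell$. Homogeneity gives $\sum_t\langle v_{n,t}^*,v_{n,t}\rangle=P(v_n)\ge\max_t\|v_{n,t}\|$. This inequality and minimality in the variable $x$ yield, respectively,

$$\sum_t\|v_{n,t}^*\|\ge1,\qquad\Big\|\sum_tv_{n,t}^*\Big\|\le\frac2n.\tag{6}$$

Fix $n$ and $t$, and write $\hat y:=\hat y_{n,t}$ and $\xi:=f_t(\hat y)-s_{n,t}$. Let $G$ be the sum of the $P$-term and $\varphi_n$, as a function of $y_t$ alone, with the other variables frozen at the minimizer. It is $(\ell+1)$-Lipschitz, and $\beta$-smooth near $\hat y$. By minimality, for $y$ near $\hat y$,

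$$f_t(y)\ge\chi(y):=s_{n,t}+\theta_n^{-1}\big(\theta_n(\xi)-n(G(y)-G(\hat y))\big),$$

with equality at $\hat y$. Put $\nu_{n,t}:=\theta_n'(\xi)/n\in(0,1/n)$ and $k:=2(\ell+1)$. Near $\hat y$, the function $\chi$ is $\beta$-smooth and $k/\nu_{n,t}$-Lipschitz, and $\nabla\chi(\hat y)=-\nabla G(\hat y)/\nu_{n,t}$. Consequently,

$$w_{n,t}^*:=-\nabla G(\hat y)\in\nu_{n,t}\,\partial_{\beta,k/\nu_{n,t}}f_t(\hat y_{n,t}),\qquad\|w_{n,t}^*+v_{n,t}^*\|\le1/n.$$

By Proposition 2.2(ii), along a subsequence we have $w_{n,t}^*\xrightarrow{w^*}w_t^*\in\tilde\partial_G^\infty f_t(x_0)$ for every $t$. By (6) and (4), every $w_t^*$ is zero. The SNEC property gives $\|w_{n,t}^*\|\to0$ for all but at most one $t$. The second inequality in (6) gives the same for the remaining index. This contradicts the first inequality in (6). □

## 4. Bounded weak\* estimates for the Ioffe geometric subdifferential

We can now prove the main estimate.

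**Theorem 4.1.** *Let $\{f_t\}_{t\in T}$ be a family of lsc functions on a Banach space $X$, qualified near $\bar x\in\operatorname{dom}f$. Then*

$$\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{bw^*}\mathcal S(\bar x,\varepsilon),\qquad\partial_G^\infty f(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{bw^*}\big((0,\varepsilon]\cdot\mathcal S(\bar x,\varepsilon)\big).\tag{7}$$

*More precisely, let $x^*\in\partial_Gf(\bar x)$, let $K\subseteq X$ be norm compact, and let $\varepsilon>0$. There is a finite set $F_0$ such that, for every finite $F\supseteq F_0$, some $u^*\in\mathcal S_F(\bar x,\varepsilon)$ satisfies $|x^*-u^*|_K\le\varepsilon$. For $x^*\in\partial_G^\infty f(\bar x)$, the same holds with $(0,\varepsilon]\cdot\mathcal S_F(\bar x,\varepsilon)$ in place of $\mathcal S_F(\bar x,\varepsilon)$.*

*Proof.* The sets involved increase with $\varepsilon$, so it suffices to prove the last two assertions for $\varepsilon\le\min\{1,\varepsilon_0\}$. We may assume that $K$ is a disk. Put $\nu:=1$ in the regular case and $\nu:=0$ in the singular case, so that $(x^*,-\nu)\in N_G(\operatorname{epi}f,(\bar x,f(\bar x)))$.

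Choose $t_0\in T$ and $r\in(0,\varepsilon]$ such that

$$f_{t_0}>f(\bar x)-\varepsilon\quad\text{on }B[\bar x,r].\tag{8}$$

Set $\eta:=\varepsilon/3$, $b:=1+\sup_{h\in K}\|h\|$ and $R:=(|x^*|_K+1)/\eta$. Take $\delta\in(0,1)$ with

$$(1+b)\delta\le r,\qquad\delta\,(1+b\|x^*\|/\eta)\le\varepsilon.$$

Apply Lemma 3.2 to $\operatorname{epi}f$ and $Q:=K\times[-R,R]$. We obtain $\rho\in(0,\delta)$ and a point $(y,s)\in\operatorname{epi}f$ within $\delta$ of $(\bar x,f(\bar x))$ such that

$$h\in K,\quad|a|\le R,\quad f(y+\rho h)\le s+\rho a\quad\Longrightarrow\quad\langle x^*,h\rangle\le\nu a+\eta.\tag{9}$$

Observe that $y+\rho(K+\mathbb B)\subseteq B[\bar x,r]$. Define

$$\psi(\xi):=\begin{cases}\xi-s&\text{if }\nu=1,\\ \max\{\eta(\xi-s),\ \tfrac12\eta\rho(\xi-s)\}&\text{if }\nu=0.\end{cases}$$

The lsc functions $g_F:=\psi\circ f_F-\langle x^*,\cdot-y\rangle$ increase to $g:=\psi\circ f-\langle x^*,\cdot-y\rangle$, and $g(y)\le0$. We claim that

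$$g(y+\rho h)\ge-2\eta\rho\qquad\text{for all }h\in K.\tag{10}$$

Suppose first that $\nu=1$. The number $a:=\langle x^*,h\rangle-2\eta$ satisfies $|a|\le R$ and violates the conclusion of (9). Hence $f(y+\rho h)>s+\rho a$, which gives (10).

Suppose now that $\nu=0$. If $f(y+\rho h)>s+\rho R$, then $g(y+\rho h)\ge\rho(\eta R-|x^*|_K)\ge0$. Otherwise (9) gives $\langle x^*,h\rangle\le\eta$, while (8) gives $f(y+\rho h)-s\ge-\varepsilon-\delta\ge-2$. Thus $\psi(f(y+\rho h))\ge-\eta\rho$, and (10) follows again.

Since $2\eta<\varepsilon$, Lemma 3.1 applies. It gives a norm $p$ and a finite set $F_0$, which we enlarge so that $t_0\in F_0$. For each $F\supseteq F_0$ there is $x_F\in y+\rho(K+\mathbb B)$, with $g_F(x_F)\le0$, that is a local minimizer of $g_F+\varepsilon p(\cdot-x_F)$.

In particular, $\|x_F-\bar x\|\le r\le\varepsilon$ and $\psi(f_F(x_F))\le b\delta\|x^*\|$. Since $\psi(\xi)\ge\eta(\xi-s)$ for $\xi\ge s$, this and (8) give

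$$f(\bar x)-\varepsilon<f_F(x_F)\le s+b\delta\|x^*\|/\eta\le f(\bar x)+\varepsilon.$$

Therefore $F$ is qualified at $x_F$, and $M_F(x_F)\subseteq\mathcal S_F(\bar x,\varepsilon)$.

Apply Lemma 3.4 with $\phi:=\varepsilon p(\cdot-x_F)-\langle x^*,\cdot-y\rangle$. It yields $u^*\in M_F(x_F)$ and $\mu\in\partial\psi(f_F(x_F))$ with $x^*-\mu u^*\in\varepsilon\,\partial p(0)$. As $p\le1$ on $K$, we obtain $|x^*-\mu u^*|_K\le\varepsilon$. Finally, $\mu=1$ if $\nu=1$, and $0<\mu\le\eta$ if $\nu=0$. □

**Remark 4.2.** Qualification is used only in the last step. Without it, Lemma 3.4 can still be applied to the single function $f_F$. Thus Theorem 4.1 holds for every lsc family if $M_F(x)$ is replaced by $\partial_Gf_F(x)$.

The next result sharpens [17, Theorem 4.4] and extends it to all $\beta$-smooth spaces.

**Corollary 4.3.** *Let $X$ be $\beta$-smooth. Suppose that $\bar x\in\operatorname{dom}f$ has a neighborhood $U$ such that the SNEC hypothesis and condition (4) of Proposition 3.5 hold for every $F$ and every $x_0\in U\cap\operatorname{dom}f_F$. Then*

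$$\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{bw^*}\tilde{\mathcal S}(\bar x,\varepsilon),\qquad\partial_G^\infty f(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{bw^*}\big((0,\varepsilon]\cdot\tilde{\mathcal S}(\bar x,\varepsilon)\big).$$

*If $X$ is also WCG, each of these closures is the smallest weak\* sequentially closed set containing the set in question.*

*Proof.* By Proposition 3.5, the inclusions (7) hold. The weak\* and $bw^*$ closures of a bounded set agree. Hence Proposition 2.2(i) gives

$$\partial_Gf_t(x)\subseteq\mathrm{cl}^{bw^*}\tilde\partial_Gf_t(x),\qquad\partial_G^\infty f_t(x)\subseteq\mathrm{cl}^{bw^*}\tilde\partial_G^\infty f_t(x).$$

Since $bw^*$ is a vector topology, $\mathcal S(\bar x,\varepsilon)\subseteq\mathrm{cl}^{bw^*}\tilde{\mathcal S}(\bar x,\varepsilon)$, and both estimates follow. The last assertion follows from (2) and the comment after it. □

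The change of topology can turn an estimate with no content into an equality.

**Example 4.4.** Let $X=\ell^2$, with its usual basis $(e_k)$. We adapt the classical fact that $0$ is a weak cluster point of $(\sqrt k\,e_k)$. Take a dense sequence $(q_j)$ with $\|q_j\|\le j$. Define $j(k)$ by requiring $k/2^{j(k)-1}$ to be an odd integer, and put $a_k:=q_{j(k)}+\sqrt k\,e_k$.

For each $j$ we have $\sum_{j(k)=j}1/k=\infty$. So, for any $h_1,\dots,h_N\in\ell^2$, the lower limit of $k\sum_i\langle h_i,e_k\rangle^2$ along $\{k:j(k)=j\}$ is zero. Thus each $q_j$ is a weak cluster point of $(a_k)$, and every tail of $(a_k)$ is weakly dense. On the other hand, $\|a_k/\sqrt k-e_k\|\to0$. Hence every bounded sequence of the form $(s_na_{k_n})$, with $s_n\in\mathbb R$ and $k_n\to\infty$, is weakly null.

Consider the smooth Lipschitz functions

$$f_k(x):=2^{-k}\big(\sin\langle2^ka_k,x\rangle-4\big).$$

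They satisfy $f_k<f_{k+1}$ and $f=0$. The set $\mathcal S(0,\varepsilon)=\tilde{\mathcal S}(0,\varepsilon)$ contains a tail of $(a_k)$ and is contained in

$$A_\varepsilon:=\bigcup\{[-1,1]\,a_k:\ 3\cdot2^{-k}\le\varepsilon\}.$$

By the preceding paragraph, $A_\varepsilon$ is weakly sequentially closed and $\bigcap_\varepsilon A_\varepsilon=\{0\}$. Therefore

$$\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}\mathcal S(0,\varepsilon)=\ell^2,\qquad\bigcap_{\varepsilon>0}\mathrm{cl}^{bw^*}\mathcal S(0,\varepsilon)=\{0\}=\partial_Gf(0).\qquad\square$$

For weakly lsc data, the same proof gives more.

**Theorem 4.5.** *Suppose that the functions $f_t$ are weakly lsc and that the family is qualified near $\bar x\in\operatorname{dom}f$.*

(a) *For each $\varepsilon>0$, the set $\hat\partial f(\bar x)$ lies in the closure of $\mathcal S(\bar x,\varepsilon)$ for the Mackey topology, that is, for uniform convergence on weakly compact disks.*

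(b) *If $X$ is reflexive, each $x^*\in\partial_Gf(\bar x)$ is the weak limit of a sequence $u_j^*\in\mathcal S(\bar x,\varepsilon_j)$ with $\varepsilon_j\to0$.*

*Proof.* (a) Let $x^*\in\hat\partial f(\bar x)$ and let $K$ be a weakly compact disk. Follow the proof of Theorem 4.1 with $\nu=1$ and $(y,s)=(\bar x,f(\bar x))$. Lemma 3.2 is not needed, since (10) holds for all small $\rho$ by the definition of $\hat\partial$. The functions $g_F$ are weakly lsc, so Lemma 3.1 applies with the weak topology. The rest of the proof is unchanged.

(b) A reflexive space is Fréchet smooth and WCG, and the Mackey topology on its dual is the norm topology. By Proposition 2.2(i), there is $k$ such that, for every $n$, the point $x^*$ lies in the weak closure of

$$A_n:=\Big\{y^*\in\hat\partial f(x):\ \|y^*\|\le k,\ \|x-\bar x\|\le\tfrac1{2n},\ |f(x)-f(\bar x)|\le\tfrac1{2n}\Big\}.$$

For large $n$, the family is qualified near each such $x$, and $\mathcal S(x,\frac1{2n})\subseteq\mathcal S(\bar x,\frac1n)$. By (a), $A_n$ lies in the norm closure of $S_n:=\{u^*\in\mathcal S(\bar x,1/n):\|u^*\|\le k+1\}$.

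We finish as in [1]. The point $(x^*,0)$ lies in the weak closure of the bounded set $\bigcup_n(S_n\times\{1/n\})\subseteq X^*\times\mathbb R$. It is therefore the weak limit of a sequence from that set. □

## 5. Optimality of the closure

Both optimality results rest on one construction. It produces functions that increase to $\delta_{\{0\}}$ while keeping prescribed directions of descent at every point near the origin.

**Definition 5.1.** A *descent system* is a sequence $(Q_m,\mathcal W_m)_{m\ge1}$, where $Q_m\subseteq X\times[0,1]$ is compact and contains $(0,0)$, and $\mathcal W_m$ is a finite collection of finite subsets of $X$, such that:

(D1) If $m_k\to\infty$ and $(x_k,r_k)\in Q_{m_k}$ converges in norm, then its limit is $(0,0)$.

(D2) For each $(x,r)\in Q_m$ with $r<1$, there is $W\in\mathcal W_m$ such that $(x+sw,r+s)\in Q_m$ for all $w\in W$ and all small $s>0$.

The *dual set* of the system is $Z:=\bigcup_m\bigcup_{W\in\mathcal W_m}H(W)$, where

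$$H(W):=\{u^*\in X^*:\langle u^*,w\rangle\le-1\text{ for all }w\in W\}.\qquad\square$$

**Lemma 5.2.** *For each descent system there is a strictly increasing sequence of locally Lipschitz functions on $X$, with supremum $\delta_{\{0\}}$, such that $\mathcal S(0,\varepsilon)\subseteq Z$ for some $\varepsilon>0$.*

*Proof.* By (D1), there are $c>0$ and $m_0>1/c$ such that $\|y\|\ge3c$ whenever $m\ge m_0$ and $(y,1)\in Q_m$. For $m,n\ge m_0$, put

$$g_m(x):=\min_{(y,r)\in Q_m}\big(m\|x-y\|-r\big)-\frac1m,\qquad f_n:=\inf_{m\ge n}g_m-\frac1n.$$

Each $g_m$ is Lipschitz, and $g_m(0)\le-1/m$. We first observe that

$$m_k\to\infty,\ \ x_k\to x,\ \ \sup_kg_{m_k}(x_k)<\infty\quad\Longrightarrow\quad x=0,\ \ \liminf_kg_{m_k}(x_k)\ge0.\tag{11}$$

Indeed, the corresponding minimizers $(y_k,r_k)$ satisfy $y_k\to x$. Applying (D1) to subsequences along which $(r_k)$ converges, we get $x=0$ and $r_k\to0$. This proves (11).

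Fix $n$ and $x$. There are $N\ge n$ and a neighborhood of $x$ on which $g_m>g_n$ for all $m>N$. Otherwise (11) would give $x=0$ and $g_n(0)\ge0$, which is false. Hence, near $x$,

$$f_n=\min_{n\le m\le N}g_m-\frac1n.\tag{12}$$

So $f_n$ is locally Lipschitz, and clearly $f_n<f_{n+1}$. Moreover, $\sup_nf_n=\liminf_mg_m=\delta_{\{0\}}$, by (11) and the inequality $g_m(0)\le0$.

Let $\|z\|\le c$, and let $(y,r)$ realize the minimum in $g_m(z)$. If $r=1$, then $m\|z-y\|-1\ge2mc-1>m\|z\|$, so $(0,0)$ would give a smaller value. Thus $r<1$, and (D2) provides $W\in\mathcal W_m$ such that

$$g_m(z+sw)\le g_m(z)-s\qquad\text{for all }w\in W\text{ and all small }s>0.\tag{13}$$

Now let $\|x\|<c$ and $u^*\in\partial_Af_n(x)$. With $N$ as in (12), let $L$ be the span of all the sets $W\in\mathcal W_m$ with $n\le m\le N$. There are $z_j\to x$ and $z_j^*\in X^*$ such that $z_j^*|_L\to u^*|_L$ and $z_j^*\le f_n^-(z_j;\cdot)$ on $L$. For large $j$, apply (13) to an index $m$ that attains the minimum in (12) at $z_j$. This shows that $z_j^*\in H(W)$ for one of finitely many sets $W\subseteq L$. Some $W$ occurs infinitely often, and so $u^*\in H(W)\subseteq Z$.

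Finally, only the largest index of a finite set $F$ is active, and the singular subdifferentials of the data equal $\{0\}$. Thus $M_F(x)=\partial_Af_{\max F}(x)$, and $\varepsilon:=c/2$ has the required property. □

**Theorem 5.3.** *Let $X$ be a Banach space and $\tau$ a locally convex topology on $X^*$. The following are equivalent.*

(a) *$\tau$ is coarser than or equal to $bw^*$.*

(b) *The inclusion $\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^\tau\mathcal S(\bar x,\varepsilon)$ holds for every family of lsc functions that is qualified near $\bar x\in\operatorname{dom}f$.*

(c) *The same inclusion holds for every family of locally Lipschitz functions and every $\bar x\in\operatorname{dom}f$.*

*Proof.* Theorem 4.1 gives (a)⇒(b). Locally Lipschitz families are qualified, so (b)⇒(c).

Assume (c). Let $\xi$ be a $\tau$-continuous linear functional on $X^*$, with kernel $\Gamma$. Consider the linear data $f_t:=\langle t,\cdot\rangle$, $t\in\Gamma$. Then $\partial_Gf(0)=\mathrm{cl}^{w^*}\Gamma$ and $\mathcal S(0,\varepsilon)\subseteq\Gamma$. Since $\Gamma$ is $\tau$-closed, (c) shows that it is weak\* closed. Hence $\xi$ is the evaluation at a point of $X$.

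Let $q$ be a $\tau$-continuous seminorm. By the preceding paragraph and the Hahn–Banach theorem, $q=|\cdot|_K$, where

$$K:=\{h\in X:\ |\langle u^*,h\rangle|\le q(u^*)\text{ for all }u^*\in X^*\}.$$

This set is closed, and it is bounded by the uniform boundedness principle. It remains to show that $K$ is compact.

If it is not, take a sequence $(v_m)$ in $K$ with no convergent subsequence. The sets

$$Q_m:=\{(rv_m,r):0\le r\le1\},\qquad\mathcal W_m:=\{\{v_m\}\}\tag{14}$$

form a descent system. Indeed, (D2) is clear. If $(r_kv_{m_k},r_k)\to(x,r)$ with $m_k\to\infty$, then $r=0$, since otherwise $(v_{m_k})$ would converge. Boundedness then gives $x=0$, which is (D1).

Lemma 5.2 now provides a locally Lipschitz family with $\partial_Gf(0)=X^*$ and with $q\ge1$ on some $\mathcal S(0,\varepsilon)$. Thus $0\notin\mathrm{cl}^\tau\mathcal S(0,\varepsilon)$, contrary to (c). □

One might still hope to stop the iteration (2) at a fixed countable stage, at least in Hilbert spaces. The last theorem rules this out.

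**Theorem 5.4.** *Let $X$ be an infinite-dimensional Banach space and $\alpha$ a countable ordinal. There are $\varepsilon>0$ and a strictly increasing sequence of locally Lipschitz functions on $X$, with supremum $f=\delta_{\{0\}}$, such that*

$$\partial_Gf(0)=X^*\qquad\text{and}\qquad\mathcal S(0,\varepsilon)^{(\alpha)}\subseteq\{u^*\in X^*:\|u^*\|\ge1\}.$$

*Proof.* Fix a normalized basic sequence $(e_i)$ in $X$. The coefficient map from its closed span into $c_0$ is continuous. We identify finite linear combinations of the $e_i$ with their coefficient sequences.

We prove the following statement by induction on $\alpha$. For each infinite $I\subseteq\mathbb N$ there is a descent system such that:

(i) every $(x,r)\in Q_m$ satisfies $x\in\operatorname{span}\{e_i:i\in I\}$ and $\|x\|\le r$;

(ii) if $m_k\to\infty$, $(x_k,r_k)\in Q_{m_k}$ and $(x_k)$ converges in $c_0$, then $r_k\to0$;

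(iii) every element of $Z^{(\alpha)}$ has norm at least one.

The theorem then follows from Lemma 5.2. Note that (i) and (ii) imply (D1). We shall use the fact that, if $(x_k)$ converges in $c_0$ and $n_k\to\infty$, then $x_k(n_k)\to0$.

For $\alpha=0$, use (14), with $(v_m)$ an enumeration of $\{e_i:i\in I\}$.

*The inductive construction.* Let $\alpha>0$. Choose ordinals $\alpha_j<\alpha$, $j\ge0$, such that each $\gamma<\alpha$ satisfies $\gamma\le\alpha_j$ for all large $j$. Split $I$ into disjoint infinite sets $\{i_0<i_1<\cdots\},I_0,I_1,\dots$, and put $v_j:=e_{i_j}$. Let $(Q_m^j,\mathcal W_m^j)_m$ be a system for $\alpha_j$ and $I_j$, with dual set $Z_j$.

Fix $m$. A *stage of level $j$* is a pair

$$\big(av_j+4^{-j}y,\ a+2^{-j}b\big),\qquad a\in[0,1],\quad(y,b)\in Q_m^j.$$

It is *complete* if $b=1$. Consider sums of $p\ge1$ stages with levels

$$m=j_1>j_2>\dots>j_p\ge0.$$

Let $R_l$ be the sum of the second coordinates of the first $l$ stages, with $R_0:=0$. Define $Q_m$ as the set of those sums for which $R_p\le1$, every stage except possibly the last is complete, and

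$$R_l\le2^{-j_{l+1}}\le2R_l\qquad(1\le l<p).\tag{15}$$

There are finitely many sequences of levels, and for each of them the admissible parameters form a compact set. Hence $Q_m$ is compact. It contains $(0,0)$ and satisfies (i). Put

$$\mathcal W_m:=\big\{\{v_j\}\cup2^{-j}W:\ 0\le j\le m,\ W\in\mathcal W_m^j\big\}.$$

*Verification of (D2).* Let $(x,r)\in Q_m$ with $r<1$. Suppose that its last stage is complete, so that $r\ge2^{-j_p}$. The integer $j$ with $r<2^{-j}\le2r$ then satisfies $0\le j<j_p$, and we may append the zero stage of level $j$. We can therefore assume that the last stage, of level $j$ say, has $b<1$.

Increasing $a$ by $s$ moves $(x,r)$ by $s(v_j,1)$. Next, take the set $W\in\mathcal W_m^j$ given by (D2) at $(y,b)$. For $w\in W$, replacing $(y,b)$ by $(y+2^jsw,\,b+2^js)$ moves $(x,r)$ by $s(2^{-j}w,1)$. Neither change affects (15), so both give points of $Q_m$ for small $s>0$.

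*Verification of (ii).* Let $(x_k,r_k)$ be as in (ii), and fix a representation of each of these points as a sum of stages. We make two observations.

First, for each fixed $j$, only finitely many of the representations contain a complete stage of level $j$. Otherwise, along a subsequence, the restrictions $y_k:=4^jx_k|_{I_j}$ converge in $c_0$ and satisfy $(y_k,1)\in Q_{m_k}^j$. This contradicts (ii) for the $j$-th system.

Second, suppose that along a subsequence we select stages number $l=l(k)$ whose levels $j_l$ tend to infinity. Then $R_l\to0$. Indeed, the parameter $a_l$ of the selected stage is the coordinate $x_k(i_{j_l})$, which tends to zero, and (15) gives

$$R_l\le R_{l-1}+a_l+2^{-j_l}\le a_l+2\cdot2^{-j_l}.$$

Along the indices $k$ with $p=1$, the only level is $m_k$, so the second observation gives $r_k\to0$. Along those with $p\ge2$, the first observation gives $j_{p-1}\to\infty$, and the second gives $R_{p-1}\to0$. By (15), $j_p\to\infty$. Using the second observation once more, we get $r_k=R_p\to0$.

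*Verification of (iii).* The sets $H_j:=H(\{v_j\})$ are weak\* closed and miss the open unit ball. It suffices to prove that

$$Z^{(\gamma)}\subseteq\bigcup_{j\ge0}\big(H_j\cap2^jZ_j^{(\gamma)}\big)\qquad\text{for all }\gamma\le\alpha.\tag{16}$$

For $\gamma=0$, this follows from the definition of $\mathcal W_m$. At limit ordinals it follows by taking unions.

Suppose that (16) holds for some $\gamma<\alpha$. For all large $j$ we have $\gamma\le\alpha_j$, so the elements of $2^jZ_j^{(\gamma)}$ have norm at least $2^j$. A bounded weak\* convergent net in $Z^{(\gamma)}$ therefore lies in finitely many of the sets on the right of (16), and has a subnet in one of them. Its limit belongs to $H_j\cap2^jZ_j^{(\gamma+1)}$ for the corresponding $j$. This proves (16) and completes the induction. □

## 6. Final comments

Theorems 4.1 and 5.3 determine all locally convex topologies in which the estimate of $\partial_Gf(\bar x)$ by the sets $\mathcal S(\bar x,\varepsilon)$ holds for every qualified family. The gain over the weak\* closure concerns unbounded nonconvex sets of subgradients. For uniformly Lipschitz data, $\mathcal S(\bar x,\varepsilon)$ is bounded for small $\varepsilon$, and the two closures agree.

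In an infinite-dimensional WCG space, (2) and Theorems 4.1 and 5.4 show that $\omega_1$ is exactly the least ordinal $\alpha$ for which

$$\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathcal S(\bar x,\varepsilon)^{(\alpha)}$$

holds for all qualified families. We have not determined the corresponding ordinal for general Banach spaces.

Finally, neither weak lower semicontinuity nor reflexivity can be dropped from Theorem 4.5(b). The first is needed by Theorem 5.4. As for the second, the dual of every nonreflexive space contains a convex set $A$ with $A^{(1)}\ne\mathrm{cl}^{w^*}A$ [15]. The linear data indexed by $A$ then have $\mathcal S(0,\varepsilon)=A$ and $\partial_Gf(0)=\mathrm{cl}^{w^*}A$.
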